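# A Cube-Root Law for Scalarizing Profile Maps in Set Optimization Using Free-Disposal Coradiant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Li characterized the well-posedness of a set optimization problem ordered by a coradiant set $D$ through a scalar problem. They assumed free disposal, and that their scalarization vanishes at the solution. We ask how far the second assumption can be removed for profile maps $G+D$. For free-disposal ordering sets in an $m$-dimensional normed space, we prove that every scalarization has worst-case error at least $d(0,D)/(6m^{1/3})$ on profile maps. The exponent is optimal. In every $m$-dimensional normed space we construct, from error-correcting codes, a free-disposal ordering set with $0\notin D$ for which the scalarization of Yao and Li has error at most $m^{-1/3+o(1)}d(0,D)$. In every infinite-dimensional normed space the error can vanish although $0\notin D$. Without free disposal the cube-root bound fails, but a polynomial bound survives. Consequently, the assertion that a coradiant set with $D+D=D$ has $0$ in its closure is valid exactly in finite-dimensional spaces.

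*2020 Mathematics Subject Classification.* Primary 49J53; Secondary 49K40, 52A30, 90C29

*Keywords.* Scalarization, Well-posedness, Set optimization, Coradiant set, Lower bound

## 1. Introduction

Set optimization, in the sense of Kuroiwa [2], compares the values of a set-valued map as whole sets. The comparison is classically induced by a convex cone. Replacing the cone by a coradiant set [3] or an improvement set [4] allows exact and approximate solutions to be treated together, but the resulting relation need not be reflexive.

For cones, Khoshkhabar-amiranloo and Khorram [5] reduced Levitin–Polyak (LP) well-posedness of a set optimization problem to that of a scalar problem. Yao and Li [1] extended this reduction to a coradiant set $D$, using the function $\rho_B^l(A)=\sup_{b\in B}d(b,A+D)$. Dhingra and Lalitha [6] and Peng et al. [7] studied existence, stability and well-posedness under improvement sets. More recently, Han [8] obtained existence theorems from the margin by which a linear functional separates an improvement set from the origin. García-Castaño and Melguizo-Padial [9] gave quantitative approximations of coradiant sets.

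The characterizations in [1, Theorems 5.6, 5.10 and 5.13] assume that $D$ has free disposal with respect to the cone it generates, and that

$$\rho^l_{F(\bar x)}\circ F(\bar x)=0. \tag{H}$$

For a cone, (H) is automatic. For a general $D$ it is not, since the left-hand side equals $d(0,D)$ when $F(\bar x)$ is a singleton. A natural remedy is to pass to profile maps $F=G+D$. The largest possible value of the left-hand side is then the Hausdorff distance $\gamma(D)$ between $D$ and $D+D$. The same quantity underlies [1, Proposition 2.4], which asserts that $D+D=D$ forces $0\in\operatorname{cl}D$. The argument given there would yield $\gamma(D)=d(0,D)$, which is true for convex $D$ but false in general.

In this paper we determine how small $\gamma(D)/d(0,D)$ can be for free-disposal ordering sets in dimension $m$, up to a factor $m^{o(1)}$. First, we show that no scalarization has error below $\gamma(D)$ on profile maps. Then we prove that the ratio is at least $1/(6m^{1/3})$, and we construct examples in which it is at most

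$$m^{-1/3}\exp\big(C\sqrt{\log m}\,\log\log m\big).$$

Finally, we treat infinite-dimensional spaces and sets without free disposal, and we find the spaces in which the above assertion of [1] is valid.

Separation by one linear functional, as in [8], gives only the order $1/m$ (Remark 4.3). We know of no better earlier estimate. Finite sets with $A\subseteq A+A$ were studied in [10, 11], where the question is the existence of zero-sum subsets. Our lower bound uses the random strategy from Spencer's tenure game [12], combined with a second moment estimate that depends only on the dimension. Our construction uses graded Reed–Solomon encoding, as in priority encoding transmission [13], and graphs of polynomials, as in Kautz and Singleton [14]. Lemma 6.1 (i) is a known total sensitivity estimate, cf. [15].

Section 2 collects notation and lemmas. Section 3 defines the scalarization error and relates it to $\gamma(D)$. Section 4 proves the lower bound, and Section 5 shows that its exponent is optimal. Section 6 deals with coradiant sets without free disposal.

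## 2. Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real normed spaces, $Y^*$ is the dual of $Y$, and $\mathcal P(Y)$ is the family of nonempty subsets of $Y$. We write $N_r(y)$ for an open ball and $d(y,A)$ for the distance from $y$ to $A$.

A set $D\subseteq Y$ is *coradiant* if $\alpha D\subseteq D$ for all $\alpha>1$. Put $D(0):=\{0\}\cup\bigcup_{\varepsilon>0}\varepsilon D$. As in [1], let $\mathcal D$ be the class of proper, closed, solid, pointed coradiant sets with $D+D\subseteq D$. The *free-disposal ordering sets* are the members of

$$\mathcal D_0:=\{D\in\mathcal D: D+D(0)=D\}.$$

Pointedness is automatic when $D+D\subseteq D$ and $0\notin D$.

For $D\in\mathcal D$, write $A\le^l B$ if $B\subseteq A+D$. We consider

$$(\mathbf{SOP})\qquad \min_{x\in M}F(x),$$

where $F:X\rightrightarrows Y$ and $M=\operatorname{Dom}(F)\neq\emptyset$. A point $\bar x\in M$ belongs to $l\text{-Min}(F,M)$ if $F(x)\le^lF(\bar x)$, with $x\in M$, implies $F(\bar x)\le^lF(x)$. Functions on $\mathcal P(Y)$ are given the value $+\infty$ at $\emptyset$.

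**Definition 2.1.** [1]

(i) (SOP) is *LP well-posed* at $\bar x\in l\text{-Min}(F,M)$ if $x_n\to\bar x$ whenever $d(x_n,M)\to0$ and $F(x_n)\le^lF(\bar x)+q_n$ for some $q_n\in D(0)\setminus\{0\}$ with $q_n\to0$.

(ii) A scalar problem $\min_M f$ is *LP well-posed* if it has exactly one solution, and $x_n$ converges to it whenever $d(x_n,M)\to0$ and $f(x_n)\to\inf_Mf$.

**Theorem 2.2.** [1, Theorem 5.6] *Let $D\in\mathcal D_0$, and let $\bar x\in l\text{-Min}(F,M)$ satisfy (H). Then (SOP) is LP well-posed at $\bar x$ iff $\min_M\rho^l_{F(\bar x)}\circ F$ is LP well-posed.*

**Lemma 2.3.** *Let $D\in\mathcal D_0$ and $K:=\{f\in Y^*:\|f\|\le1,\ f\ge0\text{ on }D\}$. For every $y\in D$ there is $f\in K$ with $f(y)\ge d(0,D)$.*

*Proof.* We may assume $\delta:=d(0,D)>0$. The cone $D(0)$ is convex, because $sz+tz'=s(z+(t/s)z')\in sD$ for $z,z'\in D$ and $0<s\le t$. The convex set $y+D(0)\subseteq D$ misses $N_\delta(0)$. Hence some $f$ of norm one satisfies $f\ge\delta$ on $y+D(0)$. It follows that $f(y)\ge\delta$ and that $f\ge0$ on $D(0)$. □

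**Lemma 2.4.** *Let $\dim Y=m$, let $Z$ be a random vector in $Y$ with finitely many values, and let $\emptyset\ne K\subseteq Y^*$. If $\mathbb Ef(Z)^2\le a$ for all $f\in K$, then $\mathbb E\sup_{f\in K}f(Z)^2\le ma$.*

*Proof.* The subspace $\{f(Z):f\in Y^*\}$ of $L_2$ has an orthonormal basis $\zeta_1,\dots,\zeta_j$ with $j\le m$. By the Cauchy–Schwarz inequality, $f(Z)^2\le a\sum_i\zeta_i^2$ for all $f\in K$, at every outcome of positive probability. Take the supremum over $f$ and then the expectation. □

## 3. Scalarization error of set optimization using coradiant sets

For a nonempty set $D$ with $D+D\subseteq D$, put

$$\gamma(D):=\sup_{y\in D}d(y,D+D)=\rho^l_D(D).$$

Clearly $\gamma(D)\le d(0,D)$. We call (SOP) a *profile problem* if $F(x)=G(x)+D$ for some $G:X\rightrightarrows Y$.

**Proposition 3.1.** *Let $D\in\mathcal D$. For all $A,B\in\mathcal P(Y)$,*

$$\rho_B^l(A+D)\le\rho_B^l(A)+\gamma(D),\qquad \rho^l_{A+D}(A+D)\le\gamma(D).$$

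*Both are equalities for $A=\{0\}$ and $B=D$.*

*Proof.* For $b\in B$, $a\in A$ and $y\in D$,

$$d(b,A+D+D)\le\|b-a-y\|+d(y,D+D).$$

This gives the first inequality. The second is the case $B=A+D$, because $\rho^l_{A+D}(A)=0$. The last statement is the definition of $\gamma(D)$. □

The proof of Theorem 2.2 rests on the fact that scalar minimizing sequences are minimizing sequences for (SOP). The next definition measures how far this fact can fail.

**Definition 3.2.** A *scalarization* is any family $\varphi=\{\varphi_B\}_{B\in\mathcal P(Y)}$ of functions $\varphi_B:\mathcal P(Y)\to\mathbb R\cup\{+\infty\}$. Its *error* $\operatorname{err}(\varphi)$ is the infimum of the numbers $\beta>0$ with the following property. For every profile problem, every $\bar x\in l\text{-Min}(F,M)$ and every sequence $\{x_n\}\subseteq M$ minimizing $\varphi_{F(\bar x)}\circ F$, there are, for all large $n$, vectors $q_n\in D(0)\setminus\{0\}$ such that

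$$\|q_n\|\le\beta,\qquad F(x_n)\le^lF(\bar x)+q_n.$$

No monotonicity or continuity is required of $\varphi$.

**Theorem 3.3.** *Let $D\in\mathcal D_0$.*

*(i) Every scalarization satisfies $\operatorname{err}(\varphi)\ge\gamma(D)$.*

*(ii) If $\|e\|=1$ and $N_c(e)\subseteq D(0)$, then $\operatorname{err}(\rho^l)\le\gamma(D)/c$.*

*(iii) Call $\varphi$ exact if, for every profile problem and every $\bar x\in l\text{-Min}(F,M)$, (SOP) is LP well-posed at $\bar x$ iff $\min_M\varphi_{F(\bar x)}\circ F$ is LP well-posed. An exact scalarization exists iff $\gamma(D)=0$, and in that case $\rho^l$ is exact.*

*Proof.* (i) Take $M=[0,1]\subseteq\mathbb R$ and $F\equiv D$ on $M$. Every point of $M$ is $l$-minimal, and every sequence in $M$ minimizes $\varphi_D\circ F$. The relation $F(x)\le^lF(\bar x)+q$ means that $x\in M$ and $D+q\subseteq D+D$. It therefore forces $\|q\|\ge\gamma(D)$.

(ii) Let $\alpha>\gamma(D)$. By Proposition 3.1, the infimum of $\rho^l_{F(\bar x)}\circ F$ is less than $\alpha$. So a minimizing sequence eventually satisfies

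$$F(\bar x)\subseteq F(x_n)+D+N_\alpha(0).$$

For $q:=(\alpha/c)e$ we have $q+N_\alpha(0)\subseteq D(0)$. Hence $F(\bar x)+q\subseteq F(x_n)+D$.

(iii) If $\gamma(D)=0$, every profile problem satisfies (H) by Proposition 3.1, and Theorem 2.2 applies. If $\gamma(D)>0$, the problem in (i) has no sequence as in Definition 2.1 (i), so it is LP well-posed. But $\varphi_D\circ F$ is constant on $M$, so it has no unique minimizer. □

## 4. A lower bound for the scalarization error

We split a point of $D$ repeatedly into two parts and follow one part at random. A positive functional can increase only slowly along such a path. So a functional that is large at the endpoint must have been large for many steps, and we compare this with a second moment bound.

**Theorem 4.1.** *Let $\dim Y=m<\infty$ and $D\in\mathcal D_0$. Then*

$$\gamma(D)\ge\frac{d(0,D)}{6m^{1/3}}.$$

*Proof.* Put $\delta:=d(0,D)$, fix $\varepsilon>\gamma(D)$, and let $K$ be as in Lemma 2.3. For every $y\in D$ choose $y^+,y^-\in D$ with $\|y^++y^--y\|\le\varepsilon$.

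Fix $y_0\in D$ and let $\xi_0,\xi_1,\dots$ be independent uniform signs. Let $y_{t+1}$ be $y_t^+$ or $y_t^-$ according to the sign $\xi_t$. With $u_t:=y_t^++y_t^--y_t$ and $h_t:=(y_t^+-y_t^-)/2$,

$$y_{t+1}=\tfrac12(y_t+u_t)+\xi_th_t,\qquad \|u_t\|\le\varepsilon. \tag{1}$$

For $f\in K$, the numbers $f(y_t^+)$ and $f(y_t^-)$ are nonnegative, and their sum is at most $f(y_t)+\varepsilon$. Therefore

$$f(y_{t+1})\le f(y_t)+\varepsilon, \tag{2}$$

$$|f(h_t)|\le\tfrac12(f(y_t)+\varepsilon),\qquad \mathbb E\big[f(y_{t+1})^2\mid y_t\big]\le\tfrac12(f(y_t)+\varepsilon)^2. \tag{3}$$

Let $a_t:=\sup_{f\in K}(\mathbb Ef(y_t)^2)^{1/2}$. Then $a_0\le\|y_0\|$, and (3) gives $a_{t+1}\le(a_t+\varepsilon)/\sqrt2$. Hence $\limsup a_t\le(1+\sqrt2)\varepsilon$. Choose $s$ such that $a_t\le3\varepsilon$ for all $t\ge s$. By (3), $\mathbb Ef(h_t)^2\le4\varepsilon^2$ for $t\ge s$ and $f\in K$.

For an integer $n\ge1$, define

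$$Z:=\tfrac12y_s+\sum_{t=s}^{s+n-1}\xi_th_t.$$

The vectors $y_t$ and $h_t$ depend only on $\xi_0,\dots,\xi_{t-1}$. So the terms of $f(Z)$ are orthogonal in $L_2$, and

$$\mathbb Ef(Z)^2\le\big(\tfrac94+4n\big)\varepsilon^2\le\tfrac{25}4n\varepsilon^2\qquad(f\in K).$$

By Lemma 2.4, there is an outcome at which

$$f(Z)\le\tfrac52\varepsilon\sqrt{mn}\quad\text{for all }f\in K. \tag{4}$$

Fix this outcome. By Lemma 2.3, some $f\in K$ has $f(y_{s+n})\ge\delta$. By (2), $f(y_{s+n-j})\ge\delta-j\varepsilon$ for $0\le j<n$. Summing (1) gives

$$Z=\tfrac12y_{s+n}+\tfrac12\sum_{t=s+1}^{s+n}y_t-\tfrac12\sum_{t=s}^{s+n-1}u_t.$$

It follows that

$$f(Z)\ge\frac12\sum_{j=0}^{n-1}(\delta-j\varepsilon)-\frac{n\varepsilon}2=\frac n2\Big(\delta-\frac{n+1}2\varepsilon\Big).$$

Together with (4), this yields

$$\delta\le\Big(\frac{n+1}2+5\sqrt{m/n}\Big)\varepsilon.$$

For $n=\lceil3m^{1/3}\rceil$, the bracket is at most $(5/2+5/\sqrt3)m^{1/3}<6m^{1/3}$. Let $\varepsilon\downarrow\gamma(D)$. □

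**Corollary 4.2.** *Let $\dim Y=m<\infty$ and $D\in\mathcal D_0$. Every scalarization has error at least $d(0,D)/(6m^{1/3})$. An exact scalarization exists iff $D$ is a convex cone.*

*Proof.* Combine Theorems 3.3 and 4.1, and note that $0\in D$ iff $D=D(0)$. □

**Remark 4.3.** Let $D$ be as in Theorem 4.1, with $0\notin D$. The dual margin $\mu:=\sup_{\|f\|=1}\inf_Df$ of [8] satisfies $\gamma(D)\ge\mu$, since $\inf_{D+D}f=2\inf_Df$. By Carathéodory's theorem, $(m+1)\operatorname{conv}D\subseteq D$. Hence $\mu=d(0,\operatorname{conv}D)\ge d(0,D)/(m+1)$.

This route cannot give a better order. For $D=\{y\in\mathbb R^m_+:\max_iy_i\ge1\}$ with the maximum norm, $d(0,D)=1$ and $\mu=1/m$.

## 5. Sharpness of the lower bound

We look for nonnegative functions of maximum $1$, each of which almost dominates the sum of two members of the family, and which together span a space of small dimension. The model is the length of the current run of agreements between two binary sequences: at each step it either grows by one or drops to zero. We imitate this behaviour by comparing encodings of the two sequences.

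Fix an integer $r\ge2$ and put

$$k:=2^r,\qquad T:=k^r,\qquad \Delta:=r(r+1),\qquad \eta:=\frac{4(r+1)k^2\Delta^r}{T}.$$

We write $\mathbb F_q$ for the field with $q$ elements.

**Lemma 5.1.** *There are additive maps $H_p:\mathbb F_2[\tau]^{r+1}\to\mathbb F_k^r$, indexed by $p\in\mathbb F_k^r$, with the following property. If some component of $R=(R_0,\dots,R_r)$ is a nonzero polynomial of degree less than $b$, then*

$$\#\{p:H_p(R)=0\}\le bk\Delta^r.$$

*Proof.* There are fewer than $T$ words over $\mathbb F_k$ of length less than $r$, including the empty word. Assign distinct elements $\theta_w\in\mathbb F_T$ to these words $w$.

Fix an additive bijection $\iota$ from $\mathbb F_T^{r+1}$ onto the polynomials over $\mathbb F_k$ of degree less than $\Delta$. It exists because both are $\mathbb F_2$-vector spaces with $k^\Delta$ elements. Define

$$P_w:=\iota\big(R_0(\theta_w),\dots,R_r(\theta_w)\big),$$

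$$H_p(R):=\big(P_\emptyset(p_1),\,P_{p_1}(p_2),\,\dots,\,P_{p_1\dots p_{r-1}}(p_r)\big).$$

These maps are additive in $R$.

Call $w$ *void* if $P_w=0$. For such a word, $\theta_w$ is a root of every component of $R$. So at most $b-1$ words are void.

Suppose that $H_p(R)=0$. If no proper prefix of $p$ is void, each letter of $p$ is a root of a nonzero polynomial of degree less than $\Delta$ determined by the preceding letters. There are at most $\Delta^r$ such $p$. Otherwise, consider the longest void proper prefix of $p$. There are at most $b-1$ choices for it, $k$ choices for the next letter, and at most $\Delta$ choices for each later letter. The total is at most $\Delta^r+(b-1)k\Delta^r\le bk\Delta^r$. □

**Lemma 5.2.** *There are a finite set $\Omega$ and a nonempty finite family $\mathcal G$ of functions $\Omega\to[0,1]$ such that:*

*(i) every $g\in\mathcal G$ attains the value $1$;*

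*(ii) $\mathcal G$ and the constant function $\mathbf 1$ span a space of dimension at most $2^{r+3}T^3$;*

*(iii) for every $g\in\mathcal G$ there are $g',g''\in\mathcal G$ with $g'+g''\le g+\eta\mathbf 1$.*

*Proof.* Let $\Omega$ be the group of $4T$-periodic sequences $z=(z_i)_{i\in\mathbb Z}$ in $\mathbb F_2$. Choose independently and uniformly

$$p\in\mathbb F_k^r,\qquad U_a\in\{0,\dots,k^a-1\}\quad(0\le a\le r).$$

For $t\in\mathbb Z$ put

$$s_a(t):=k^a\Big\lfloor\frac{t-U_a}{k^a}\Big\rfloor-k^a.$$

Then $s_a(t)$ is nondecreasing in $t$, and it takes at most two values for each fixed $t$. Moreover,

$$k^a\le t-s_a(t)\le3k^a-2,\qquad \mathbb P\big(s_a(t+1)\ne s_a(t)\big)=k^{-a}. \tag{5}$$

For $z\in\Omega$ define

$$R_a^t(z):=\sum_{i=s_a(t)}^tz_i\tau^{\,i-s_a(t)},\qquad R^t:=(R^t_0,\dots,R^t_r),$$

$$\kappa_t(z):=\mathbb P\big(H_p(R^t(z))=0\big).$$

Let $\mathcal G$ consist of the functions $g_{t,v}(\omega):=\kappa_t(\omega+v)$, where $t\in\mathbb Z$ and $v\in\Omega$. This family is finite because $R^{t+4T}=R^t$.

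(i) We have $g_{t,v}(v)=\kappa_t(0)=1$.

(ii) By additivity, $g_{t,v}$ is an average of indicator functions of sets

$$\{\omega:H_p(R^t(\omega))=c\},\qquad c\in\mathbb F_k^r.$$

Such a set is determined by $t\in\{0,\dots,4T-1\}$, the vector $(s_a(t))_a$, the index $p$ and the value $c$. So there are at most $4T\cdot2^{r+1}\cdot T\cdot T$ of them. Summing the indicators over $c$ gives $\mathbf 1$.

(iii) We first prove two estimates:

$$\kappa_{t+1}(z)\le\frac{2k\Delta^r}T\qquad\text{if }z_{t+1}=1, \tag{6}$$

$$\kappa_{t+1}(z)\le\kappa_t(z)+\frac{3(r+1)k^2\Delta^r}T\qquad\text{if }z_{t+1}=0. \tag{7}$$

If $z_{t+1}=1$, then $R_0^{t+1}(z)=z_t+\tau$, and Lemma 5.1 gives (6).

Let $z_{t+1}=0$, and let $E_a$ be the event $R_a^{t+1}(z)\ne R_a^t(z)$. This event depends only on $U=(U_0,\dots,U_r)$. It requires $s_a(t+1)\ne s_a(t)$, so $\mathbb P(E_a)\le k^{-a}$ by (5).

On $E_a$ the two polynomials are not both zero. Hence $z_i=1$ for some $i\in[s_a(t),t]$. If $a<r$, then (5) and $k\ge4$ give

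$$t+1-i<3k^a<k^{a+1}\le t+1-s_{a+1}(t+1).$$

Thus $R_{a+1}^{t+1}(z)$ is nonzero, and its degree is less than $3k^{a+1}$. By Lemma 5.1,

$$\mathbb P\big(H_p(R^{t+1}(z))=0\mid U\big)\le\frac{3k^{a+2}\Delta^r}T\quad\text{on }E_a.$$

This bound also holds for $a=r$, since its right-hand side then exceeds $1$. Outside $\bigcup_aE_a$ we have $R^{t+1}(z)=R^t(z)$. Averaging over $U$ proves (7).

Now let $\chi\in\Omega$ be the indicator of the residue class of $t+1$ modulo $4T$. For $g=g_{t,v}$ take

$$g':=g_{t+1,v},\qquad g'':=g_{t+1,v+\chi}.$$

Fix $\omega\in\Omega$ and put $z:=\omega+v$. By (5), $\kappa_t$ depends only on the coordinates $i$ with $t-3T<i\le t$. Hence $\kappa_t(z+\chi)=\kappa_t(z)=g(\omega)$. One of $z$ and $z+\chi$ has coordinate $t+1$ equal to $1$, and the other has it equal to $0$. Adding (6) and (7) gives $g'(\omega)+g''(\omega)\le g(\omega)+\eta$. □

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Every normed space $Y$ of finite dimension $m\ge2^{17}$ contains a set $D\in\mathcal D_0$ with $0\notin D$ and*

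$$\gamma(D)\le\operatorname{err}(\rho^l)\le m^{-1/3}\exp\big(C\sqrt{\log m}\,\log\log m\big)\,d(0,D).$$

*The set $D$ is a finite union of translates of a pointed polyhedral cone.*

*Proof.* Let $r\ge2$ be the largest integer with $2^{r+3}T^3=2^{3r^2+r+3}\le m$, and take $\Omega$ and $\mathcal G$ from Lemma 5.2. By duplicating points we may assume $|\Omega|\ge m$. Choose an $m$-dimensional subspace $V\subseteq\mathbb R^\Omega$ containing $\mathcal G\cup\{\mathbf 1\}$. Let $V_+$ be the cone of nonnegative functions in $V$, and put

$$E:=\mathcal G+V_+.$$

The cone $V_+$ is polyhedral, pointed and solid. So $E$ is closed and solid, and $E+V_+=E\subseteq V_+$. The last relation shows that $E$ is proper, pointed and coradiant, and that $E+E\subseteq E=E+E(0)$. Every strictly positive function in $V$ has a positive multiple in $E$, and so lies in $E(0)$. By Lemma 5.2 (i) and (iii),

$$\|y\|_\infty\ge1\quad(y\in E),\qquad E+\eta\mathbf 1\subseteq E+E. \tag{8}$$

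We now transfer $E$ to $Y$. Choose $e\in Y$ and $f\in Y^*$ with $\|e\|=\|f\|=f(e)=1$. Write $V=\mathbb R\mathbf 1\oplus V_0$. Take a linear bijection $J:V_0\to\ker f$, scaled so that $\|Jw\|\ge2\|w\|_\infty$, and define the linear bijection

$$L(c\mathbf 1+w):=ce+Jw.$$

For $y=c\mathbf 1+w$ we have $|c|=|f(Ly)|\le\|Ly\|$, and hence $\|Jw\|\le2\|Ly\|$. It follows that $\|y\|_\infty\le2\|Ly\|$.

Put $D:=L(E)$. Then $D\in\mathcal D_0$, and (8) gives $d(0,D)\ge1/2$ and $\gamma(D)\le\eta$. If $\|Ly-e\|<1/2$, then $\|y-\mathbf 1\|_\infty<1$, so $y$ is strictly positive. Thus $N_{1/2}(e)\subseteq D(0)$. By Theorem 3.3,

$$\gamma(D)\le\operatorname{err}(\rho^l)\le2\eta\le4\eta\,d(0,D).$$

By the maximality of $r$, we have $m<2^{3r^2+7r+7}=2^{7r+7}T^3$. Hence

$$4\eta\le16(r+1)\,4^r\,\big(r(r+1)\big)^r\,2^{(7r+7)/3}\,m^{-1/3}=m^{-1/3}e^{O(r\log r)}.$$

Since $r\le\sqrt{\log_2m}$, the theorem follows. □

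In infinite dimension no lower bound remains.

**Theorem 5.4.** *Every infinite-dimensional normed space $Y$ contains a set $D\in\mathcal D_0$ with $0\notin D$ and $\gamma(D)=0$. For this $D$, every profile problem satisfies (H), and $\rho^l$ is exact and has error zero.*

*Proof.* By induction and the Hahn–Banach theorem, there is a biorthogonal sequence $(e_n,f_n)_{n\ge0}$ in $Y\times Y^*$. Rescale it so that $\|f_n\|\le2^{-n-1}$. The formula

$$(Sy)(t):=\sum_{n\ge0}f_n(y)t^n$$

defines an operator $S:Y\to C[0,1]$ of norm at most $1$, whose range contains all polynomials. Let

$$D:=\{y\in Y:Sy\ge0,\ \max Sy\ge1\}.$$

This set is closed and coradiant. It satisfies $D+D(0)=D$, $d(0,D)\ge1$ and $2e_0\in\operatorname{int}D$. Hence $D\in\mathcal D_0$.

Let $y\in D$ and $\varepsilon>0$. The function $g:=S(y+\varepsilon e_0)$ is strictly positive, and it exceeds $1$ at two distinct points $t_1,t_2$. Choose a continuous $\psi:[0,1]\to(0,1)$ with

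$$\psi(t_1)g(t_1)>1,\qquad (1-\psi(t_2))g(t_2)>1.$$

A polynomial $P=Sz$ sufficiently close to $\psi g$ satisfies $0<P<g$, $P(t_1)>1$ and $(g-P)(t_2)>1$. Thus $z\in D$ and $y+\varepsilon e_0-z\in D$. Letting $\varepsilon\downarrow0$ gives $\gamma(D)=0$. The other claims follow from Proposition 3.1 and Theorem 3.3. □

## 6. Coradiant sets without free disposal

Lemma 2.3 depends on free disposal, so the general case needs a different argument. We use the following standard fact. A compact set $P$ in a finite-dimensional space contains a basis of its linear span in which all points of $P$ have coordinates in $[-1,1]$. Indeed, a basis maximizing the absolute value of the determinant has this property by Cramer's rule. We call it a *maximal basis* of $P$.

**Lemma 6.1.** *Let $\dim Y=m<\infty$.*

*(i) If $z_1,\dots,z_n\in Y$ and $Z=\sum_i[-z_i,z_i]$, then $z_i\in\frac mnZ$ for some $i$.*

*(ii) For every sequence $\{y_j\}\subseteq Y$ and every $\varepsilon>0$, there is $J$ with $d\big(y_J,\operatorname{conv}\{\pm y_j:j>J\}\big)<\varepsilon$.*

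*Proof.* (i) Let $g_1,\dots,g_l$, with $l\le m$, be the coordinate functionals of a maximal basis of $Z$. Then $\sum_i|g_j(z_i)|=\max_Zg_j\le1$ for each $j$. So some $i$ satisfies $\sum_j|g_j(z_i)|\le m/n$. Since $Z$ is convex and symmetric and contains the basis, $z_i\in\frac mnZ$.

(ii) Otherwise, separation gives functionals $\phi_J$ of norm one with

$$\phi_J(y_J)\ge\varepsilon+|\phi_J(y_j)|\qquad(j>J).$$

Each $\phi_J$ is bounded on the sequence. So the $y_j$, regarded as functionals on the finite-dimensional space $W:=\operatorname{span}\{\phi_J\}$, form a bounded sequence in $W^*$. Hence $\|y_J-y_j\|_{W^*}<\varepsilon$ for some $J<j$, which contradicts the displayed inequality. □

**Theorem 6.2.** *Let $\dim Y=m<\infty$, and let $D$ be a nonempty coradiant set with $D+D\subseteq D$. Then $d(0,D)\le4m^3\gamma(D)$.*

*Proof.* We may assume $0\notin D$. Fix $\varepsilon>\gamma(D)$ and put $n:=2m^2$. By repeated splitting, every point of $D$ lies within $(n-1)\varepsilon$ of a sum of $n$ points of $D$.

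Start from any $y_0\in D$. Given $y_j$, choose such points $z_{j1},\dots,z_{jn}$ for it, and put $Z_j:=\sum_\nu[-z_{j\nu},z_{j\nu}]$. By Lemma 6.1 (i), we can choose $y_{j+1}\in D\cap\frac mnZ_j$. By Lemma 6.1 (ii), there are $J<J'$ with

$$y_J\in\operatorname{conv}\{\pm y_j:J<j\le J'\}+N_\varepsilon(0). \tag{9}$$

Let $b_1,\dots,b_l$ be a maximal basis of $P:=Z_J\cup\dots\cup Z_{J'-1}$, where $1\le l\le m$. Choose $j_i\in[J,J')$ with $b_i\in Z_{j_i}$. Then

$$P\subseteq\sum_i[-b_i,b_i]\subseteq Z:=\sum_iZ_{j_i}.$$

Hence $y_j\in\frac mnZ$ for $J<j\le J'$, and (9) gives $y_J\in\frac mnZ+N_\varepsilon(0)$. Consequently,

$$\sum_iy_{j_i}\in\tfrac12Z+N_{m\varepsilon}(0).$$

So there are numbers $c_{i\nu}$ with $|c_{i\nu}|\le1/2$ and

$$\Big\|\sum_{i,\nu}(1-c_{i\nu})z_{j_i\nu}\Big\|\le m\varepsilon+m(n-1)\varepsilon=2m^3\varepsilon.$$

Twice this sum has all coefficients at least $1$, so it belongs to $D$. Thus $d(0,D)\le4m^3\varepsilon$. Let $\varepsilon\downarrow\gamma(D)$. □

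**Corollary 6.3.** *The implication $D+D=D\Rightarrow0\in\operatorname{cl}D$, stated in [1, Proposition 2.4], holds for all proper coradiant sets $D\subseteq Y$ iff $\dim Y<\infty$. In infinite dimension it fails even within $\mathcal D$.*

*Proof.* The finite-dimensional case follows from Theorem 6.2. If $\dim Y=\infty$, take $(e_n,f_n)$ as in the proof of Theorem 5.4, and put

$$D_n:=\{y:f_j(y)=0\text{ for }j<n,\ f_n(y)\ge1\},\qquad D:=\bigcup_{n\ge0}D_n.$$

Each $D_n$ is closed and misses $N_{2^{n+1}}(0)$. So $D$ is closed and $0\notin D$. Also $D$ is solid and coradiant, and $D_n+D_j\subseteq D_{\min\{n,j\}}$. Hence $D\in\mathcal D$. Finally, every $y\in D_n$ satisfies

$$y=(y-e_{n+1})+e_{n+1}\in D_n+D_{n+1},$$

so $D+D=D$. □

Our last example shows that free disposal cannot be dropped from Theorem 4.1. Together with Theorem 6.2, it places the optimal exponent for the whole class $\mathcal D$ between $1$ and $3$. We do not determine that exponent.

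**Example 6.4.** Let $m\ge3$ and $n:=m-1$, and give $Y=\mathbb R^n\times\mathbb R$ the maximum norm. Index the unit vectors $e_j$ of $\mathbb R^n$ modulo $n$, and put

$$w_j(t):=(e_j+te_{j+1},\,1/n),\qquad t\in\mathbb R.$$

Let $S$ be the set of nonempty finite sums of vectors $\lambda w_j(t)$ with $\lambda\ge1$, and let $D:=\operatorname{cl}S$. Then $D$ is coradiant, $D+D\subseteq D$, and $D\supseteq\mathbb R^n\times[1,+\infty)$.

If all $n$ indices occur in a sum, its last coordinate is at least $1$. Otherwise some index $j$ occurs while $j-1$ does not, and then the $j$-th coordinate is at least $1$. Hence $d(0,D)\ge1$ and $D\in\mathcal D$.

On the other hand,

$$\lambda w_j(t)+(0,1/n)=\lambda w_j(t-1/\lambda)+w_{j+1}(0).$$

So $S+(0,1/n)\subseteq S+S$, and therefore $\gamma(D)\le d(0,D)/(m-1)$.

## References

[1] B. Yao, S. J. Li, *Scalarization and well-posedness for set optimization using coradiant sets*, Filomat 33 (2019).

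[2] D. Kuroiwa, *The natural criteria in set-valued optimization*, Sūrikaisekikenkyūsho Kōkyūroku 1031 (1998) 85–90.

[3] C. Gutiérrez, B. Jiménez, V. Novo, *On approximate efficiency in multiobjective programming*, Math. Methods Oper. Res. 64 (2006) 165–185.

[4] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs, *Vector optimization problems via improvement sets*, J. Optim. Theory Appl. 150 (2011) 516–529.

[5] S. Khoshkhabar-amiranloo, E. Khorram, *Scalarization of Levitin–Polyak well-posed set optimization problems*, Optimization 66 (2017).

[6] M. Dhingra, C. S. Lalitha, *Set optimization using improvement sets*, Yugosl. J. Oper. Res. 27 (2017) 153–167.

[7] Z. Y. Peng, Y. Zeng, T. D. Chuong, S. Yun, X. Yang, *Solution stability and well-posedness for classes of parametric set optimization problems*, J. Optim. Theory Appl. 208 (2026), article 17.

[8] Y. Han, *Existence of optimal points with respect to improvement sets without compactness assumptions*, arXiv:2612.31950.

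[9] F. García-Castaño, M. Á. Melguizo-Padial, *Directional fineness for radiant and co-radiant sets: separation and quantitative approximation*, arXiv:2610.25141.

[10] T. Banakh, A. Ravsky, *Zero-sum subsets of decomposable sets in Abelian groups*, Algebra Discrete Math. 30 (2020) 15–25.

[11] V. F. Lev, J. Nagy, P. P. Pach, *Sum-full sets are not zero-sum-free*, arXiv:2101.02586.

[12] J. Spencer, *Randomization, derandomization and antirandomization: three games*, Theoret. Comput. Sci. 131 (1994) 415–429.

[13] A. Albanese, J. Blömer, J. Edmonds, M. Luby, M. Sudan, *Priority encoding transmission*, IEEE Trans. Inform. Theory 42 (1996) 1737–1744.

[14] W. H. Kautz, R. C. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory 10 (1964) 363–377.

[15] M. Langberg, L. J. Schulman, *Universal ε-approximators for integrals*, in: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms (2010) 598–607.
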